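# Absolute Convergence of Rational Tree Series: Undecidability and Approximate Normalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference algorithms such as DEES return a rational tree series $h$ with weights of both signs. The usual ways of turning $h$ into a probability distribution rely on the finiteness of $\sum_t|h(t)|$. We prove that this property is undecidable, already for words over two letters and a fixed number of states. For trees, neither the property nor its negation is semi-decidable. The same construction shows that one cannot decide whether the 1-radius of two matrices is less than one, or whether the $L_1$ distance between two probabilistic automata is at least a given threshold. We then show that an arbitrarily small discount removes the obstacle. A randomised algorithm, correct with high probability, either reports that $\sum_t|t|\,|h(t)|$ is infinite or returns a number between $\sum_t(1-\varepsilon)^{|t|}|h(t)|$ and $\sum_t|h(t)|$. Its number of arithmetic operations is polynomial in the input size and $1/\varepsilon$. For words it runs in polynomial time, and the method gives a fully polynomial randomised approximation scheme for the 1-radius. We finally prove two conjectures of Denis, Gilbert, Habrard, Ouardi and Tommasi on learning strongly consistent rational stochastic tree languages.

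## 1 Introduction

We consider the last step in the inference of a probability distribution over trees, in which the learned object must be made into a distribution. The algorithm DEES [1] estimates a linear representation of a rational stochastic tree language. On a finite sample, the resulting series $h$ may take negative values and may fail to be summable. Denis, Gilbert, Habrard, Ouardi and Tommasi [2] asked how such a series can be transformed into a stochastic language. For a series that is already stochastic and has finite mean size, they gave a spectral condition and a method of normalisation. For the learned series, they stated two conjectures.

The quantity that governs the signed case is $\|h\|=\sum_t|h(t)|$. When it is finite and nonzero, $|h|/\|h\|$ is a stochastic language. Its finiteness also makes the generator that discards negative choices terminate, as was shown for words in [3]. When $h$ is the difference of two stochastic languages, $\|h\|$ is their $L_1$ distance. One would therefore like to decide whether $\|h\|$ is finite, and to compute it.

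For probabilistic grammars, consistency is decidable in polynomial time [4]. For signed word series, Bailly and Denis [5] proved that absolute convergence is semi-decidable. Kiefer [6] proved that one cannot decide whether the distance between two probabilistic automata is strictly greater than a threshold, and left the non-strict comparison open. To our knowledge, the decidability of absolute convergence and that of the non-strict comparison have both remained open. They share a difficulty. In the usual reductions, such as those of [6,7], a halting computation makes a norm larger. Here a halting computation must make a sum of absolute values *smaller*.

Our first contribution is a construction that reverses the sign of an absolute value inside such a sum. It shows that both problems are undecidable. So is the question whether the 1-radius of a set of matrices is less than one, which expresses exponential stability in mean of a randomly switched linear system. Computing the 1-radius was known to be NP-hard [8]. We also show that the theorem of Bailly and Denis fails for trees, and that it is restored if one asks for $\sum_t|t|\,|h(t)|<\infty$.

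Our second contribution is an algorithm that tests convergence and computes $\|h\|$ up to a discount $(1-\varepsilon)^{|t|}$, with no assumption on signs or conditioning. Its cost is polynomial in bit operations for words, and in unit-cost arithmetic operations for trees. The closest work is that of Bhattacharyya, Cormode, Fu and Meel [9], who approximate the distance between two nonnegative automata on one fixed finite tree. We borrow their idea of propagating $\ell_1$ sparsifiers through multilinear maps. Our sum ranges over infinitely many shapes and may diverge. The new ingredient is a convergence criterion that only involves trees of polynomial height, with a height bound *independent of the weights*. Its proof adapts a rescaling argument of Bochi [10].

Section 2 fixes the notation. Undecidability is proved in Section 3. Sections 4 and 5 present the criterion and the algorithm. Section 6 returns to inference and proves the conjectures of [2]. Section 7 treats unranked trees.

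## 2 Preliminaries

**Trees and Contexts.** Let $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_d$ be a finite ranked alphabet, with $\mathcal F_0\neq\emptyset$ and maximal rank $d\ge1$. The size $|t|$ of a tree is its number of nodes. Constants have height 0, and $T^{<k}$ is the set of trees of height less than $k$. A context $c$ is a tree with one hole, and $c[t]$ is obtained by putting $t$ in the hole.

**Linear Representations.** A linear representation $(V,\mu,\lambda)$ consists of $V=\mathbb R^n$, an $m$-linear map $\mu(f):V^m\to V$ for each $f\in\mathcal F_m$, and a form $\lambda\in V^*$. We set $\mu(f(t_1,\dots,t_m))=\mu(f)(\mu(t_1),\dots,\mu(t_m))$. The representation computes the *rational series* $h(t)=\lambda(\mu(t))$. Each context $c$ defines a matrix $\mu(c)$ such that $\mu(c[t])=\mu(c)\mu(t)$. In algorithmic statements, all coefficients are rational numbers.

The representation is *reduced* if the vectors $\mu(t)$ span $V$ and the forms $\lambda\mu(c)$ span $V^*$. Representations of minimal dimension are reduced. One can be computed with polynomially many arithmetic operations, and in polynomial time for words (see [11]). In a reduced representation $\mu(T^{<n})$ spans $V$, since the spans of the sets $\mu(T^{<k})$ increase strictly until they become stationary.

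A word $a_1\cdots a_j$ is identified with the tree $a_1(\cdots a_j(e)\cdots)$, where $e$ is a constant. For a word $w$, the notation $|w|$ means its length. A rational word series has the form $w\mapsto\alpha M_w\gamma$, where $M_w=M_{a_1}\cdots M_{a_j}$.

**Definition 1.** *A series $h$ is* absolutely convergent *if $\|h\|=\sum_t|h(t)|<\infty$. It is* strongly convergent *if $\sum_t|t|\,|h(t)|<\infty$. For $z>0$ we put*
$$Z(z)=\sum_tz^{|t|}|h(t)|\in[0,\infty],\qquad Z_k(z)=\sum_{t\in T^{<k}}z^{|t|}|h(t)|.$$

A *stochastic language* is a nonnegative series of sum 1. It is *strongly consistent* [2] if it is strongly convergent. Multiplying every $\mu(f)$ by $z$ gives a representation of the series $z^{|t|}h(t)$, which is reduced if the original one is.

*Example 1.* Take one state $q$ and the rules $q\xrightarrow{1}a$, $q\xrightarrow{\beta}f(q,q)$ and $q\xrightarrow{-\beta}g(q,q)$, with $\beta>0$. The trees of each size greater than one have total weight 0, so the signed sum is 1 for every $\beta$. However $\|h\|=\sum_j\mathrm{Cat}_j(2\beta)^j$, where $\mathrm{Cat}_j$ is the $j$th Catalan number. The series is absolutely convergent iff $\beta\le1/8$, and strongly convergent iff $\beta<1/8$.

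**Lists.** A *list* $X$ is a finite family of vectors, with repetitions allowed. It defines a seminorm $N_X(\varphi)=\sum_{x\in X}|\varphi(x)|$ on linear forms. We write $X\preceq Y$ if $N_X\le N_Y$. Scalar multiples of lists are taken elementwise. For a multilinear map $b$, the list $b(X_1,\dots,X_m)$ contains $b(x_1,\dots,x_m)$ for every choice of $x_i\in X_i$. The following observation underlies [9].

**Lemma 1.** *Concatenation of lists and multilinear maps preserve $\preceq$.*

*Proof.* Seminorms add under concatenation. When all arguments but one are fixed, $\varphi\circ b$ is a linear form in the remaining one. We can thus replace the lists one at a time. □

**The 1-Radius.** For a matrix $C$, let $\|C\|$ be the sum of the absolute values of its entries. For a list $A$ of square matrices, let $\|A\|=\sum_{C\in A}\|C\|$, and let $A^L$ be the list of products of length $L$. By submultiplicativity,
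$$\rho(A)=\lim_L\|A^L\|^{1/L}=\inf_{L\geq 1}\|A^L\|^{1/L}$$
exists, and $\rho(A)<1$ iff $\sum_L\|A^L\|<\infty$. We call $\rho(A)$ the *1-radius*. The usual definition [8] divides it by the number of matrices, which does not affect our results. By Lemma 1, both $\|A\|$ and $\rho(A)$ are monotone for $\preceq$.

**Lemma 2.** *Let $(V,\mu,\lambda)$ be a reduced representation of $h$. If $h$ is strongly convergent, then $\sum_c\|\mu(c)\|<\infty$. If $d=1$, then $h$ is absolutely convergent iff $\rho((\mu(a))_{a\in\mathcal F_1})<1$.*

*Proof.* Choose bases $(\mu(t_j))_j$ of $V$ and $(\lambda\mu(c_i))_i$ of $V^*$. There is a constant $\kappa$ such that $\|\mu(c)\|\le\kappa\sum_{i,j}|h(c_i[c[t_j]])|$ for all $c$. For fixed $i$ and $j$, a tree $t$ equals $c_i[c[t_j]]$ for at most $|t|$ contexts $c$. This proves the first claim. If $d=1$ there is at most one such context, so $\|h\|<\infty$ already implies $\sum_c\|\mu(c)\|<\infty$. The converse is clear. □

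## 3 Undecidability of Absolute Convergence

### 3.1 Reversing the Sign of an Absolute Value

We start from a classical fact [12]. Versions with fixed matrices are studied in [13].

**Lemma 3.** *There are an alphabet $\Gamma$, integer $9\times9$ matrices $(M_a)_{a\in\Gamma}$ and an integer column $\gamma$ for which the following property of an integer row $\alpha$ is not semi-decidable: the series $g(w)=\alpha M_w\gamma$ is nonnegative.*

*Proof.* Apply to a universal machine the standard reduction to the modified Post correspondence problem [14]. It gives fixed pairs of words $(x_a,y_a)_{a\in\Gamma}$, and an initial pair $(x,y)$ depending on the input, such that the machine halts iff $xx_w=yy_w$ for some $w\in\Gamma^*$.

Let $\nu$ read a word as a numeral with nonzero digits, so that $\nu$ is injective. Appending a letter to $w$ multiplies the row $(\nu(xx_w),\nu(yy_w),1)$ by a fixed integer matrix. The tensor square of this row computes
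$$g(w)=(\nu(xx_w)-\nu(yy_w))^2-1,$$
which is nonnegative for all $w$ iff the machine does not halt. □

We fix these data for the rest of the section and write $g^-=\max(0,-g)$. Since $|g|=g+2g^-$, a negative value makes a weighted sum of $|g|$ exceed the corresponding sum of $g$. The next lemma produces the opposite effect.

**Lemma 4.** *There are an alphabet $\Sigma$ and a rational $y_0>0$ with the following property. From $\alpha$ one can compute a series $R$ on $\Sigma^*$, with an integer representation of dimension 22. From $\alpha$ and a rational $y\in(0,y_0)$ one can compute a rational $\tau>0$ such that*
$$\sum_{u\in\Sigma^*}y^{|u|}|R(u)|=\tau-2\sum_{w\in\Gamma^*}y^{|w|}g^-(w).\tag{1}$$

*Proof.* For integers $x$ and $B$ with $|x|\le B$, we have
$$\sum_{i=-B}^{B}|x-i|=\frac{(B+x)(B+x+1)}2+\frac{(B-x)(B-x+1)}2=x^2+B^2+B.$$
Leaving out the term $i=0$ gives
$$\sum_{0<|i|\le B}|x-i|=x^2+B^2+B-|x|.\tag{2}$$
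Thus $-|x|$ is a sum of absolute values, up to a polynomial. We let the automaton read the index $i$ on a second track.

Choose an odd integer $b\ge3$ greater than every absolute row sum of every $M_a$. Let $\Delta=\{-(b-1)/2,\dots,(b-1)/2\}$ and $\Sigma=\Gamma\times\Delta$. A word of length $j$ over $\Sigma$ is a pair $(w,v)\in\Gamma^j\times\Delta^j$. The value $\mathrm{val}(v)$ of $v$ in base $b$ defines a bijection from $\Delta^j$ onto the integers of $[-B_j,B_j]$, where $B_j=(b^j-1)/2$. Put
$$R(w,v)=\begin{cases}g(w)-\mathrm{val}(v)&\text{if $v$ has a nonzero digit,}\\0&\text{otherwise.}\end{cases}$$
The series $\mathrm{val}$ has a representation of dimension 2, and a deterministic automaton with two states detects a nonzero digit. So $R$ has an integer representation of dimension $2(9+2)=22$.

Let $\sigma(w)=\sum_{v\in\Delta^{|w|}}|R(w,v)|$. By the choice of $b$, we can compute $\ell$ such that $|g(w)|\le B_{|w|}$ whenever $|w|\ge\ell$. For these words, (2) gives
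$$\sigma(w)+2g^-(w)=g(w)^2-g(w)+B_{|w|}^2+B_{|w|}.\tag{3}$$
Set $y_0=1/(|\Gamma|b^2)$ and $\tau=\sum_wy^{|w|}(\sigma(w)+2g^-(w))$.

The right side of (3), multiplied by $y^{|w|}$ and summed over all $w$, converges absolutely to a computable rational number. Indeed,
$$\sum_wy^{|w|}g(w)^2=(\alpha\otimes\alpha)\Big(I-y\sum_aM_a\otimes M_a\Big)^{-1}(\gamma\otimes\gamma),$$
the term $g(w)$ is handled in the same way, and the other terms give geometric series. The number $\tau$ differs from this sum only through the finitely many words shorter than $\ell$. Hence $\tau$ is a computable rational number. It is positive, and (1) holds by its definition. □

### 3.2 Words

**Theorem 1.** *There is an integer $n$ such that absolute convergence is undecidable for word series over two letters given by representations of dimension $n$. More precisely, divergence is not semi-decidable. This holds even for series that have value 1 on the empty word and sum to 0 on each positive length.*

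*Proof.* Fix $y$ as in Lemma 4 and let $r(u)=y^{|u|}R(u)/\tau$. By (1), $\|r\|\le1$, with equality iff $g$ is nonnegative.

Add two separators $\#_1$ and $\#_{-1}$ to $\Sigma$. For $j\ge0$, $u_i\in\Sigma^*$ and $s_i\in\{1,-1\}$, define
$$h(u_1\#_{s_1}\cdots u_j\#_{s_j})=\prod_{i=1}^j\frac{s_i\,r(u_i)}2,$$
and let $h$ vanish on all other words. This is the Kleene star of the proper rational series $r\cdot(\#_1-\#_{-1})/2$. It therefore has a computable representation whose dimension does not depend on $\alpha$.

Its value on the empty word is 1. Exchanging the last separator shows that its sum on each positive length is 0. Finally,
$$\|h\|=\sum_{j\ge0}\|r\|^j,$$
which is infinite iff $g$ is nonnegative. We conclude by Lemma 3.

To obtain two letters, encode the fixed alphabet by binary blocks of equal length and give value 0 to words that are not encodings. This multiplies the dimension by a constant and preserves the stated properties. □

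In particular, no computable function of the automaton bounds $\|h\|$ whenever $\|h\|$ is finite, since such a bound would make divergence semi-decidable.

**Corollary 1.** *For some fixed $n$, it is undecidable whether a list $A$ of two rational $n\times n$ matrices satisfies $\rho(A)<1$.*

*Proof.* Reduce the representation in Theorem 1, apply Lemma 2, and pad the matrices with zeros. □

The next corollary answers the question left open in [6].

**Corollary 2.** *Given two stochastic word languages $p^+$ and $p^-$ computed by probabilistic automata, and a rational $\theta$, it is undecidable whether $\|p^+-p^-\|\ge\theta$.*

*Proof.* Write $R=R^+-R^-$, where $R^+$ and $R^-$ have representations with nonnegative coefficients. It suffices to record the sign of a run in the state. Let $s=|\Sigma|+1$. For small enough positive rationals $\kappa$ and $y$, the numbers $\kappa(sy)^{|u|}R^\pm(u)$ are the acceptance probabilities of two probabilistic acceptors, with the missing mass sent to a rejecting sink.

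The generator $p^\pm$ repeatedly draws a uniform element of $\Sigma\cup\{\mathrm{stop}\}$ and feeds the letters to the corresponding acceptor. On drawing stop, it appends $\top$ or $\bot$ according to acceptance. Then
$$\|p^+-p^-\|=\frac{2\kappa}s\sum_uy^{|u|}|R(u)|.$$
By (1), this is at least $2\kappa\tau/s$ iff $g$ is nonnegative. □

### 3.3 Trees

A branching series can converge at its critical point, as in Example 1. Combined with the idea of Kiefer's reduction [6], this rules out semi-decidability in the other direction too.

**Theorem 2.** *For rational tree series with $d=2$, neither absolute convergence nor its negation is semi-decidable.*

*Proof.* The negation is covered by Theorem 1. For the other claim, fix a rational $y\in(0,y_0)$ and compute $\tau'=\sum_wy^{|w|}(2g(w)+1)$. If $\tau'\le0$, then $g$ takes a negative value, and we output a fixed divergent series. Otherwise let $r(w)=y^{|w|}(2g(w)+1)/\tau'$. Then $\|r\|\ge1$, with equality iff the integer-valued series $g$ is nonnegative.

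Add a binary symbol $f$. Let $h(w)=r(w)/2$ on words, let $h(f(t_1,t_2))=h(t_1)h(t_2)/2$, and let $h$ vanish on trees in which $f$ occurs below a unary symbol. This series is rational, with one more state than $r$, and
$$\|h\|=\sum_{j\ge0}\mathrm{Cat}_j\,2^{-2j-1}\|r\|^{j+1}.$$
The sum is 1 if $\|r\|=1$ and infinite if $\|r\|>1$. So $h$ is absolutely convergent iff $g$ is nonnegative. □

## 4 A Criterion of Convergence

In [2, Proposition 2], strong consistency is shown to force the spectral radius of a mean matrix below one. For signed series we replace this matrix by a list of matrices, and we prove an approximate converse.

### 4.1 Decay of Long Products

A bound on $\rho(A)$ only describes very long products. We need to know when the decay begins. The next lemma adapts to sums of products the diagonal rescaling used by Bochi [10] for the joint spectral radius.

**Lemma 5.** *Let $A$ be a list of $n\times n$ matrices and let $\rho(A)<\theta\le M$. Let $N$ be a norm on $V^*$ such that $\sum_{C\in A}N(\varphi C)\le MN(\varphi)$ for all $\varphi$. Then, for all integers $m,s\ge1$,*
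$$\sum_{C\in A^{ms}}N(\varphi C)\le n^{2s+2}\,\theta^{ms}\,(M/\theta)^{mn}\,N(\varphi).$$

*Proof.* Since $\rho(A)<\theta$, the formula $N'(\varphi)=\sum_{j\ge0}\theta^{-j}\sum_{C\in A^j}N(\varphi C)$ defines a norm. It satisfies $\sum_{C\in A^m}N'(\varphi C)\le\theta^mN'(\varphi)$.

By John's theorem, each of $N$ and $N'$ lies between a Euclidean norm and $\sqrt n$ times that norm. Choose a basis $\varphi_1,\dots,\varphi_n$ orthogonal for both Euclidean norms, scaled so that $N(\varphi_i)=1$. The coordinates $a_j(\varphi)$ in this basis satisfy
$$|a_j(\varphi)|\le nN(\varphi),\qquad|a_j(\varphi)|\,N'(\varphi_j)\le nN'(\varphi).$$
Let $B_{ij}=\sum_{C\in A^m}|a_j(\varphi_iC)|$. The two norms give two bounds:
$$B_{ij}\le nM^m,\qquad B_{ij}\le n\theta^m\,N'(\varphi_i)/N'(\varphi_j).$$

A walk of length $s$ on $\{1,\dots,n\}$ splits into cycles and a path with fewer than $n$ edges. Use the first bound on the path. Use the second on the cycles, where the ratios cancel. The product of the entries of $B$ along the walk is then at most $n^s\theta^{ms}(M/\theta)^{mn}$. There are $n^s$ walks from $i$, so
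$$\sum_{C\in A^{ms}}N(\varphi_iC)\le\sum_j(B^s)_{ij}\le n^{2s}\theta^{ms}(M/\theta)^{mn}.$$
The claim follows from $\sum_i|a_i(\varphi)|\le n^2N(\varphi)$. □

### 4.2 Trees of Polynomial Height Suffice

Let $X$ be a list in $V$. We define two lists from it.

- $F(X)$ is the concatenation of the lists $\mu(f)(X,\dots,X)$ for $f\in\mathcal F$. A constant $a$ contributes the single vector $\mu(a)$.
- $D(X)$ is the list of the linear maps $v\mapsto\mu(f)(x_1,\dots,v,\dots,x_m)$, for all $f$ of rank $m\ge1$, all positions of $v$, and all choices of the other arguments in $X$.

Both $F$ and $D$ are monotone by Lemma 1. Let $X_0(z)$ be empty and let $X_{k+1}(z)=zF(X_k(z))$. Thus $X_k(z)$ lists the vectors $z^{|t|}\mu(t)$ for $t\in T^{<k}$, and $Z_k(z)=N_{X_k(z)}(\lambda)$. Define
$$\rho_k(z)=\rho\big(zD(X_k(z))\big).$$
Every matrix in this list carries at least one factor $z$, so
$$\rho_k(az)\le a\,\rho_k(z)\qquad\text{for }0<a\le1.\tag{4}$$

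**Theorem 3.** *Let $(V,\mu,\lambda)$ be a reduced representation of $h$ of dimension $n\ge1$, and let $0<\eta\le1/2$. Let $k=ms$, where $m$ and $s$ are integers such that*
$$m\ge\eta^{-1}\ln(2n^2),\qquad s\ge mn\log_2(2d)+\log_2(n^2/\eta).\tag{5}$$
*Then the following hold for every $z>0$.*

1. *If $\sum_t|t|\,z^{|t|}|h(t)|<\infty$, then $\rho_k(z)<1$.*
2. *If $\rho_k(z)<1-\eta$, then $Z((1-\eta)z)\le Z_k(z)<\infty$.*

*Proof.* By rescaling $\mu$, we may assume $z=1$. Write $X_j=X_j(1)$. Let $E$ be the set of contexts whose hole is a child of the root and whose other children belong to $T^{<k}$. Then $A=D(X_k)$ is the list $(\mu(c))_{c\in E}$.

Distinct sequences of elements of $E$ compose to distinct contexts. Under the hypothesis of the first claim, Lemma 2 therefore gives $\sum_L\|A^L\|<\infty$, that is, $\rho(A)<1$.

For the second claim, let $P$ be the set of trees in which every node has at most one child subtree of height at least $k$. This set contains $T^{<k+1}$. It is closed under taking subtrees and under applying contexts of $E$. By following a highest child at each node, a tree of $P$ of height $j$ can be written $c_1[\cdots c_j[a]\cdots]$, with $c_i\in E$ and $a\in\mathcal F_0$. Since $\rho(A)<1$, the sum
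$$N(\varphi)=\sum_{t\in P}|\varphi(\mu(t))|$$
is finite. It is a norm, because $k\ge n$.

A tree can be written as $c[t]$ with $c\in E$ in at most $d$ ways. Hence $\sum_{C\in A}N(\varphi C)\le dN(\varphi)$. This bound does not involve the weights. Apply Lemma 5 with $M=d$ and $\theta=1-\eta$. By (5), $n^2\theta^m\le1/2$, and
$$\sum_{C\in A^k}N(\varphi C)\le n^2\,2^{-s}(2d)^{mn}N(\varphi)\le\eta N(\varphi).$$

Every tree of $P$ of height at least $k$ has the form $c_1[\cdots c_k[t]\cdots]$, with $c_i\in E$ and $t\in P$. Consequently $N\le N_{X_k}+\eta N$. Since $N_{X_{k+1}}\le N$, we obtain
$$(1-\eta)F(X_k)\preceq X_k.$$
By monotonicity and induction, $X_j(1-\eta)\preceq X_k$ for every $j$. Evaluate at $\lambda$ and let $j$ tend to infinity. □

For fixed $d$, one may take $k=O(n\eta^{-2}\log^2(2n))$.

*Example 2.* In Example 1, the numbers $x_k=Z_k(1)$ satisfy $x_{k+1}=1+2\beta x_k^2$, and $\rho_k(1)=4\beta x_k$. For $\beta=1/8$, $\rho_k(1)$ increases to 1 without reaching it. Thus, for each $k$, some $\beta>1/8$ gives a divergent series with $\rho_k(1)<1$. A test at bounded height needs a margin.

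## 5 Approximate Normalisation

The list $X_k$ may have doubly exponential length. We now compress it while it is being built. An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison of rationals. The toss of a fair coin is also counted as one operation.

### 5.1 Sparsification

The following lemma is known with much better bounds [15,16]. We include a short version of the random halving argument, which uses only rational arithmetic.

**Lemma 6.** *There is a randomised procedure* Sparsify *which, given a list $X$ in $\mathbb Q^r$ and rationals $\eta,\delta\in(0,1)$, returns a list $Y$ of length polynomial in $r$, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$,*
$$(1-\eta)X\preceq Y\preceq X.$$
*It uses polynomially many arithmetic operations, and also runs in polynomial time. Each vector of $Y$ is a vector of $X$ multiplied by $2^j/(1+\eta/2)$, where $j$ is at most logarithmic in the length of $X$.*

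*Proof.* Let $x_1,\dots,x_M$ be the current list, with $M\ge20$, and let $N$ be its seminorm. Compute the orthogonal projection $\Pi$ of $\mathbb R^M$ onto the space of vectors $(\varphi(x_i))_i$. Its trace is at most $r$, so at least $M/2$ indices satisfy $\Pi_{ii}\le2r/M$. For these indices,
$$|\varphi(x_i)|\le\sqrt{\Pi_{ii}}\,\Big(\sum_j\varphi(x_j)^2\Big)^{1/2}\le\sqrt{2r/M}\,N(\varphi).$$
Form $\lfloor M/4\rfloor$ disjoint pairs of such indices. In each pair, delete one vector chosen by a fair coin and double the other.

Suppose that $N(\varphi)=1$. The change in the seminorm at $\varphi$ is a sum of independent terms $\pm b_j$, with $\sum_jb_j^2\le\sqrt{2r/M}$. By Hoeffding's inequality, its absolute value exceeds $\xi=M^{-1/8}$ with probability at most $2\exp(-M^{1/4}/\sqrt{8r})$.

The change is a 1-Lipschitz function of $\varphi$ for $N$. Modulo the kernel of $N$, the unit sphere has a $\xi$-net with at most $(3/\xi)^r$ points. So the whole seminorm changes by a factor in $[1-2\xi,1+2\xi]$, except with probability
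$$2(3M^{1/8})^r\exp(-M^{1/4}/\sqrt{8r}).$$

Repeat this round while $M>M_0$. Each round multiplies the length by at most $4/5$, so the errors sum to $O(M_0^{-1/8})$. For a suitable $M_0$ polynomial in $r$, $1/\eta$ and $\log(1/\delta)$, the total factor lies in $[1-\eta/2,1+\eta/2]$ and the failure probabilities sum to at most $\delta$. Finally, divide all vectors by $1+\eta/2$. □

### 5.2 Estimating the 1-Radius

**Proposition 1.** *Let $A$ be a list of rational $n\times n$ matrices, and let $\theta>0$ and $\eta,\delta\in(0,1)$ be rational. Put $\omega=1-\eta$ and $H=\max(2,\|A\|/\theta)$. One can compute a power of two $L\ge n$ and a rational $a$ such that, with probability at least $1-\delta$,*
$$(\omega\rho(A))^L\le a\le\big(\max(\rho(A),\theta)/\omega\big)^L.$$
*The number of arithmetic operations is polynomial in $n$, the length of $A$, $1/\eta$, $\log(1/\delta)$ and $\log_2\log_2H$. The running time is polynomial in the binary size of the input, $1/\eta$ and $\log(1/\delta)$.*

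*Proof.* Choose powers of two $m\ge10\eta^{-1}\ln(2n)$ and $s\ge2n\eta^{-1}\ln H$, within a constant factor of these bounds. The required estimate of $\ln H$ is found by repeated squaring. Let $L=ms=2^J$.

Put $A_0=A$ and $A_{j+1}=\mathrm{Sparsify}(A_j^2)$, regarding matrices as vectors of dimension $n^2$ and allowing failure probability $\delta/J$ per call. Return $a=\|A_J\|$. If all calls succeed, Lemma 1 gives by induction
$$\omega^{2^j-1}A^{2^j}\preceq A_j\preceq A^{2^j}.$$
Hence $(\omega\rho(A))^L\le a\le\|A^L\|$.

Let $\rho^*=\max(\rho(A),\theta)$ and $\theta'>\rho^*$. Apply Lemma 5 with the $\ell_1$ norm on rows, the parameter $\theta'$, and $M=\max(\|A\|,\theta')$. Sum over the $n$ coordinate forms and let $\theta'$ decrease to $\rho^*$. This gives
$$\|A^L\|^{1/L}\le\rho^*\,n^{5/m}H^{n/s}\le\rho^*e^\eta\le\rho^*/\omega.$$

There are $J=O(\log(2n/\eta)+\log_2\log_2H)$ rounds, each on a list of polynomial length. For the running time, note that $L$ is polynomial in the binary input size and $1/\eta$. Every matrix in the lists is a product of at most $L$ input matrices and fewer than $L$ scalars from Lemma 6, so its binary size is polynomial. □

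**Corollary 3.** *The 1-radius of a list of rational matrices, of arbitrary signs and dimension, has a fully polynomial randomised approximation scheme.*

*Proof.* Let $Q$ be a common denominator of the entries, and take $\theta=1/Q$. If there are nonzero products of every length, then $\|A^j\|\ge Q^{-j}$ for all $j$, so $\rho(A)\ge\theta$. Then $a^{1/L}$ lies between $\omega\rho(A)$ and $\rho(A)/\omega$, and we output a rational approximation of it.

Otherwise $\rho(A)=0$. The spaces spanned by the ranges of the products of length $j$ then decrease strictly to zero. All products of length $n$ vanish, and $a=0$. □

### 5.3 The Algorithm

> **Data:** a representation of $h$, and $\varepsilon,\delta\in(0,1)$
> **Result:** a rational number $S$, or "not strongly convergent"
>
> 1. Reduce the representation. If $h=0$, return 0.
> 2. Let $\eta=1/\lceil5/\varepsilon\rceil$ and $\omega=1-\eta$. Choose $k$ as in Theorem 3.
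> 3. Let $Y_0$ be empty. For $j=0,\dots,k-1$, let $Y_{j+1}=\mathrm{Sparsify}(F(Y_j))$, with parameters $\eta$ and $\delta/(2k)$.
> 4. Apply Proposition 1 to $A=D(Y_k)$, with parameters $\theta=1$, $\eta$ and $\delta/2$, to obtain $L$ and $a$.
> 5. If $a>\omega^{-L}$, return "not strongly convergent". Otherwise return $S=N_{Y_k}(\lambda)$.

**Algorithm 1.** Summing the absolute values of a rational tree series

**Theorem 4.** *Fix the maximal rank $d$. For every input, with probability at least $1-\delta$, either Algorithm 1 correctly reports that $\sum_t|t|\,|h(t)|=\infty$, or it returns a rational number $S$ such that*
$$\sum_t(1-\varepsilon)^{|t|}|h(t)|\ \le\ S\ \le\ \sum_t|h(t)|.$$
*Its number of arithmetic operations is polynomial in the binary input size, $1/\varepsilon$ and $\log(1/\delta)$. For $d=1$, its running time is polynomial in the same parameters.*

*Proof.* Suppose that all randomised calls succeed. By induction, $X_j(\omega)\preceq Y_j\preceq X_j(1)$. In particular, the errors cost one factor $\omega$ per node of a tree, however large the tree is. It follows that
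$$Z_k(\omega)\le N_{Y_k}(\lambda)\le Z_k(1),\qquad\rho_k(\omega)/\omega\le\rho(A)\le\rho_k(1).$$

If $a>\omega^{-L}$, then Proposition 1 gives $\rho(A)>1$. Hence $\rho_k(1)>1$, and $h$ is not strongly convergent by the first part of Theorem 3.

Otherwise $\rho(A)\le\omega^{-2}$. By (4),
$$\rho_k(\omega^4)\le\omega^3\rho_k(\omega)\le\omega^4\rho(A)\le\omega^2<1-\eta.$$
Since $\omega^5\ge1-\varepsilon$, the second part of Theorem 3 yields
$$Z(1-\varepsilon)\le Z(\omega^5)\le Z_k(\omega^4)\le Z_k(\omega)\le S\le Z(1).$$

We now count operations. Step 3 has polynomially many rounds, on lists of polynomial length. For Step 4, let $b_j=1+\sum_{x\in X_j(1)}\|x\|_1$, and let $K\ge2$ exceed by at least one the sum of the absolute values of the coefficients of $\mu$. Then $b_{j+1}\le Kb_j^d$ and $\|A\|\le dKb_k^d$. The number $\log\log K$ is polynomially bounded, because the reduced representation is obtained by polynomially many operations. Hence so is $\log_2\log_2H$ in Proposition 1. The power $\omega^{-L}$ is computed by repeated squaring.

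If $d=1$, the reduced representation has polynomial binary size and $A$ is the list of its matrices. Each vector in Step 3 is a product of polynomially many factors of polynomial size. All steps therefore take polynomial time. □

For $d\ge2$ the numbers may have exponentially many digits, as may the values of $h$ on trees of height $n$. We do not claim a polynomial bound on bit operations in that case.

Suppose that $h\ne0$ and that we know a bound $b$ on the mean size under $|h|/\|h\|$. Since $(1-\varepsilon/b)^{|t|}\ge1-\varepsilon|t|/b$, running the algorithm with $\varepsilon/b$ gives $(1-\varepsilon)\|h\|\le S\le\|h\|$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on $b$ cannot be removed, even for words and when convergence is guaranteed.

**Proposition 2.** *Given two stochastic word languages $p$ and $q$ computed by probabilistic automata, it is NP-hard to distinguish $\|p-q\|\ge3/2$ from $\|p-q\|\le1/2$.*

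*Proof.* Take a CNF formula with $m$ clauses and $v\ge\max(m,5)$ variables. A block of $p$ consists of a uniform assignment followed by one bit. The bit is 1 iff a uniformly chosen clause is violated and a fair coin shows heads. A block of $q$ is drawn in the same way, except that its bit is overwritten by 1 with probability $2^{-4v}$. Both automata repeat independent blocks and stop after each one with probability $2^{-6v}$. They have polynomial size.

Suppose that the formula is satisfiable. A satisfying assignment followed by 1 never occurs under $p$. Under $q$ it has probability at least $2^{-5v}$ in each block, so it occurs before stopping with probability at least $1-2^{-v}$. Hence $\|p-q\|\ge3/2$.

Suppose that the formula is unsatisfiable. Given any assignment, both bits have probability at least $1/(2m)$ under $p$. The relative entropy of a block of $q$ with respect to a block of $p$ is at most their $\chi^2$ divergence, hence at most $4m2^{-8v}$. The mean number of blocks is $2^{6v}$. Pinsker's inequality gives $\|p-q\|\le\sqrt{8m}\,2^{-v}\le1/2$. □

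## 6 Consequences for Inference

### 6.1 Stability of Strong Convergence

**Proposition 3.** *Let $(V,\mu,\lambda)$ be a reduced representation of a strongly convergent series $h$. There are constants $z>1$, $\eta_0>0$ and $C$ with the following property. If the coefficients of $(V,\mu',\lambda')$ differ from those of $(V,\mu,\lambda)$ by at most $\eta\le\eta_0$, then its series $h'$ satisfies*
$$\sum_tz^{|t|}|h'(t)-h(t)|\le C\eta.$$
*Moreover, $Z(z)<\infty$.*

*Proof.* We first prove the inequality with $z=1$. By Lemma 2, $\sum_c\|\mu(c)\|$ is finite, and hence so is $\sum_t\|\mu(t)\|_1$. Let $e(t)=\mu'(t)-\mu(t)$. For $t=f(t_1,\dots,t_m)$, multilinearity gives
$$e(t)=\sum_{i=1}^m\mu(f)(\mu(t_1),\dots,e(t_i),\dots,\mu(t_m))+r(t).$$
Here $r(t)$ is the sum of $(\mu'(f)-\mu(f))(\mu'(t_1),\dots,\mu'(t_m))$ and of the terms containing at least two vectors $e(t_i)$. Unfolding this relation yields
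$$e(t)=\sum_{(c,u):\,t=c[u]}\mu(c)\,r(u).$$

Let $E_j=\sum_{t\in T^{<j}}\|e(t)\|_1$. As long as $E_j\le1$, the sum of $\|r(u)\|_1$ over $T^{<j+1}$ is $O(\eta+E_j^2)$, uniformly in $j$. Therefore $E_{j+1}\le C_1(\eta+E_j^2)$ for a constant $C_1\ge1$. If $4C_1^2\eta\le1$, induction from $E_0=0$ gives $E_j\le2C_1\eta$ for all $j$. It follows that $\|h'-h\|=O(\eta)$.

Apply this to $\mu'(f)=y\mu(f)$, with $y>1$ close to 1. We get $Z(y)<\infty$. For $1<z<y$, the series $z^{|t|}h(t)$ is thus strongly convergent. Applying the first part to this series proves the proposition. □

This gives the extension to trees of the theorem of Bailly and Denis. For words, absolute and strong convergence coincide by Lemma 2.

**Corollary 4.** *Strong convergence of rational tree series is semi-decidable but not decidable.*

*Proof.* Undecidability follows from Theorem 1. For semi-decidability, reduce the representation and accept if $h=0$. Otherwise search for rationals $z$ and $\eta\in(0,1/2]$ with $(1-\eta)z>1$, and for an integer $L\geq 1$, such that
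$$\big\|(zD(X_k(z)))^L\big\|<(1-\eta)^L,$$
where $k$ is chosen as in Theorem 3. If the search succeeds, then $Z((1-\eta)z)<\infty$, and $h$ is strongly convergent.

Conversely, if $h$ is strongly convergent, then $Z(y)<\infty$ for some $y>1$. Choose $z$ and $\eta$ with $(1-\eta)z>1$ and $z/(1-\eta)<y$. Theorem 3 and (4) give $\rho_k(z)<1-\eta$, so a suitable $L$ exists. □

### 6.2 Generating Trees from the Learned Series

Let $p$ be a strongly consistent rational stochastic tree language. Conjecture 1 of [2] states that the generation procedure given there can be modified so that, on the automaton learned from a large enough sample, it stops with probability one. It then defines a stochastic language $\hat p$. Conjecture 2 states that $\sum_t|t|\,|p(t)-\hat p(t)|$ tends to 0 almost surely.

Our modification follows the construction for words in [3]. Let $h$ be absolutely convergent, with sum $G>0$. Write trees in prefix notation. For a prefix $u$, let $G(u)$ be the sum of $h(t)$ over the trees that begin with $u$. When $\sum_t\mu(t)$ converges absolutely, $G(u)$ is obtained by placing this vector in every open position of $u$.

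The generator starts from the empty prefix. While $u$ is not a complete tree, it appends a symbol $f$ with probability proportional to $\max(0,G(uf))$. This process depends only on the series $h$, so it applies to a normalised representation as well.

We use the main result of [1]. Almost surely, for every large enough initial segment $S$ of an infinite i.i.d. sample, DEES returns a representation on a fixed basis of the minimal representation of $p$. The largest error $\eta_S$ on its coefficients tends to 0.

**Theorem 5.** *Let $p$ be a strongly consistent rational stochastic tree language. Almost surely, for all large enough $S$, the series returned by DEES is strongly convergent and the generator stops with probability one. Its distribution $\hat p$ satisfies*
$$\sum_t|t|\,|p(t)-\hat p(t)|=O\big(\eta_S\log(1/\eta_S)\big),$$
*with a constant depending on $p$. In particular, both conjectures hold.*

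*Proof.* Write $h$ for the learned series and $\eta=\eta_S$. By Proposition 3, for some $z>1$ and all small $\eta$, we have $\sum_tz^{|t|}p(t)<\infty$ and $\sum_tz^{|t|}|h(t)-p(t)|=O(\eta)$. So $h$ is strongly convergent and $G=1+O(\eta)$.

For an incomplete prefix $u$, we have $\sum_f\max(0,G(uf))\ge G(u)$. By induction, every prefix $u$ that can be reached has $G(u)>0$, and is reached with probability at most $G(u)/G$. The probability of making more than $j$ steps is thus at most $\sum_{|t|>j}|h(t)|/G$, which tends to 0. The generator stops almost surely, and $\hat p\le\max(0,h)/G$.

Write $x_+=\max(0,x)$. We have $(\hat p-p)_+\le|h/G-p|$, and hence $\sum_t|t|\,(\hat p(t)-p(t))_+=O(\eta)$. Since $p$ and $\hat p$ both have sum 1, we also get $\sum_t(p(t)-\hat p(t))_+=O(\eta)$. For every $J$,
$$\sum_t|t|\,(p(t)-\hat p(t))_+\le O(J\eta)+\sum_{|t|>J}|t|\,p(t).$$
The last sum decreases exponentially in $J$. Take $J$ proportional to $\log(1/\eta)$. If $\eta=0$, then $\hat p=p$. □

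## 7 Unranked Trees

As in [2], a series on unranked trees is called rational if it is rational after the binary encoding of [17]. This encoding is the bijection defined by $\mathsf{ext}(f)=f$ and
$$\mathsf{ext}(f(t_1,\dots,t_m))=@(\mathsf{ext}(f(t_1,\dots,t_{m-1})),\mathsf{ext}(t_m)).$$
It maps a tree of size $j$ to a tree of size $2j-1$, so it preserves both $\|h\|$ and strong convergence. Since $(1-\varepsilon/2)^{2j-1}\ge(1-\varepsilon)^j$, running Algorithm 1 with $\varepsilon/2$ proves Theorem 4 for unranked series.

A ranked automaton given by its list of rules becomes a binary automaton of polynomial size, by taking partially applied rules as additional states. For this input format, the assumption of a fixed maximal rank in Theorem 4 can therefore be dropped. The same translation carries Theorem 2 over to unranked series.

## 8 Conclusion

We have shown that no algorithm can decide whether a signed rational series can be normalised by the sum of its absolute values. The difficulty is confined to the boundary of convergence. Once a discount $(1-\varepsilon)^{|t|}$ is allowed, convergence can be tested and the sum estimated by a randomised algorithm with polynomially many arithmetic operations. When the target is strongly consistent, the series learned by DEES eventually stay away from this boundary and yield generative models that converge to the target.

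Three questions remain. We do not know whether the test can be carried out with polynomially many bit operations for trees, or whether it can be made deterministic at polynomial cost. We also do not know the exact position of absolute convergence of tree series in the arithmetical hierarchy.
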